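# Exact worst-case rates and a critical constant for Tikhonov regularized inertial primal-dual dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Tikhonov regularized primal-dual system of Sun, He and Long, with damping $\alpha/t^q$ ($\alpha>1$, $0<q<1$), time scaling $t^r$ and regularization $c/t^p$. We determine, up to constant factors, its worst-case primal-dual gap over convex-concave bilinear problems of arbitrary dimension with Lipschitz gradients and bounded data. Put $m=1+q+r$. On the critical line $p=m$ the gap has exact order $t^{-\rho}$, where
$$\rho=m-\frac{1-q}{2}\Big(1-\frac{c}{\alpha m}\Big)_+ .$$
Thus the exponent depends on the constant $c$. For $c>0$ and $p<m$ the exponent is $p$, and for $p>m$ or $c=0$ it is $m-\frac{1-q}2$. Regularization therefore improves the worst-case order exactly when $m-\frac{1-q}2<p\le m$. Without the coupling term it never does.

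## 1 Introduction

Linearly constrained optimization and many models in imaging and regression lead to the saddle point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y).\tag{1}$$
Here $\mathcal X,\mathcal Y$ are real Hilbert spaces, $K$ is bounded and linear, and $f,g$ are convex with Lipschitz gradients. Given a saddle point $z^*=(x^*,y^*)$, the primal-dual gap at $z=(x,y)$ is
$$G(z):=\mathcal L(x,y^*)-\mathcal L(x^*,y).$$

He, Hu and Fang [1] analyzed second-order dynamics for (1). Sun, He and Long [2] added Tikhonov regularization. With power time scaling, their system is
$$\begin{cases}\ddot x+\frac{\alpha}{t^q}\dot x+t^r\Big(\nabla_x\mathcal L\big(x,y+\frac{t^q}{\alpha-1}\dot y\big)+\frac c{t^p}x\Big)=0,\\[2pt] \ddot y+\frac{\alpha}{t^q}\dot y-t^r\Big(\nabla_y\mathcal L\big(x+\frac{t^q}{\alpha-1}\dot x,y\big)-\frac c{t^p}y\Big)=0,\end{cases}\qquad t\ge t_0>0.\tag{2}$$
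We take $\alpha>1$, $0<q<1$, $r\ge0$, $p>0$ and $c\ge0$, and put $m:=1+q+r$. When $c=0$ the value of $p$ is irrelevant, and we count this case under $p>m$.

The rates in [2] are $G=\mathcal O(t^{-2q-r})$, under conditions that include $p>m$, and $G=o(t^{-r})$ for $p>1-q+r$. So the faster guarantee requires the regularization to vanish quickly. Yet the experiments in [2, Example 5.2] suggest that regularization speeds up convergence. This leaves open how far the rates can be improved, and whether regularization can provably accelerate (2).

Later work mostly changes the system. With Hessian-driven damping, [3] again obtains the exponent $2q+r$ for $p>m$, and also combines rates with strong convergence. General coefficients with linear extrapolation are treated in [4]. For damping $\alpha/t$ with $\alpha>3$, the rate $o(t^{-2})$ is proved in [5]. It is also proved in [6], with a Hessian-driven term and the critical regularization $c/t^2$, for every $c>0$. For $K=0$ and $c=r=0$, the rate $o(t^{-1-q})$ is known [7].

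On the other hand, acceleration by regularization is known for the residual of first-order monotone flows; see Suh, Park and Ryu [8] and Boţ and Nguyen [9]. In [8] an anchor coefficient $\nu/t$ gives the residual rate $t^{-\min\{\nu,1\}}$. This is the closest precedent for an exponent that depends on a constant. Slow rotations give square-root lower bounds for last iterates in [10, 11], and we borrow that idea. Rotations alone do not suffice here, because $G$ vanishes identically on purely bilinear problems.

An *instance* consists of problem (1), a saddle point $z^*$ and initial data. It is *normalized* if $\nabla f,\nabla g$ are $1$-Lipschitz and $\|K\|,\|z^*\|,\|z(t_0)\|,\|\dot z(t_0)\|\le1$. Let $W(T)$ be the supremum of $G(z(T))$ over normalized finite-dimensional instances. Define
$$\nu:=\begin{cases}\frac{c}{\alpha m},&p=m,\\0,&p>m,\end{cases}\qquad\quad \rho:=\begin{cases}p,&p<m,\\ m-\frac{1-q}2(1-\nu)_+,&p\ge m.\end{cases}\tag{3}$$

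Our contributions are the following.

- **(a)** We prove $G(z(t))=\mathcal O(t^{-\rho})$ for all parameters, with no logarithmic loss at $\nu=1$. For power time scaling this improves both rates of [2].
- **(b)** We construct instances showing that $W(T)$ has exact order $T^{-\rho}$. When $p\ge m$ and $\nu<1$, their dimension grows like $T^{(1-q)/2}$. In $\ell^2$, a single instance rules out every larger exponent.
- **(c)** We deduce that regularization improves the order of $W$ if and only if $m-\frac{1-q}2<p\le m$. The largest exponent, $m$, is attained if and only if $p=m$ and $c\ge\alpha m$.

Section 2 rewrites the system in a more convenient time variable. Section 3 proves the upper bounds and Section 4 the lower bounds.

## 2 Preliminaries

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Constants depend only on $\alpha,q,r,p,c,t_0$.

Put $F(z)=f(x)+g(y)$ and $Jz=(K^*y,-Kx)$, so that $\langle Jz,z\rangle=0$. Let
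$$D(z,\hat z)=F(z)-F(\hat z)-\langle\nabla F(\hat z),z-\hat z\rangle\ge0 .$$
Since $\nabla F(z^*)+Jz^*=0$, we have $G=D(\cdot,z^*)$.

Set $b=1/(\alpha-1)$ and $B=1+b$, and introduce the time $s=bt^m/m$, with initial value $s_0$. Primes denote derivatives in $s$. Define
$$\Lambda=b^2t^{2q+r},\qquad \epsilon=\frac c{t^p},\qquad\gamma=\frac q{ms},\qquad \mu=\epsilon+\frac1s,$$
$$v=bt^q\dot z=\Lambda z',\qquad w=z+v .$$
By the chain rule, (2) becomes
$$\mathcal A[z]:=w'+bz'+\nabla F(z)+Jw+\epsilon z-\gamma v=0.\tag{4}$$
It has a unique global $C^2$ solution by the Cauchy–Lipschitz theorem. Note that $\nabla F(z)+Jw=\nabla G(z)+J(w-z^*)$.

The function $\Lambda$ is a multiple of $s^{1-\delta}$, where $\delta=(1-q)/m\in(0,1)$. If $p=m$, then $\epsilon=B\nu/s$. Throughout, $S$ is the value of $s$ at $t=T$, and $L:=\Lambda(S)$. Thus
$$S\asymp T^m,\qquad S/L\asymp T^{1-q}.\tag{5}$$
A quantity is *negligible* if it is $\mathcal O(S^{-j})$ for every $j$. An example is $e^{-S/(16L)}$.

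We shall use the quadratic form
$$Q(\zeta,u)=\tfrac12\|\zeta+u\|^2+\tfrac b2\|\zeta\|^2\asymp\|\zeta\|^2+\|u\|^2 .$$
It satisfies $\langle\zeta,\zeta+u\rangle-\frac2BQ=(1-\frac2B)\langle\zeta,u\rangle-\frac1B\|u\|^2=\mathcal O(\|u\|\sqrt Q)$. Hence Young's inequality gives a constant $C_0$ such that
$$-\langle\epsilon\zeta-\gamma u,\zeta+u\rangle\le-aQ(\zeta,u)+\frac b{4\Lambda}\|u\|^2,\qquad a:=\frac{2\epsilon}B-C_0\mu^2\Lambda.\tag{6}$$
If $p>2q+r$, then $\mu\Lambda\to0$ and $|a|\lesssim\mu$. If $p\ge m$, then $a-2\nu/s$ is integrable, so
$$\exp\Big(-\frac12\int_\sigma^sa\Big)\asymp(\sigma/s)^\nu.\tag{7}$$

We fix $s_1\ge\max\{s_0,1\}$ so that the following hold for $s\ge s_1$:

- $1\le\Lambda\le s/8$, and hence $\Lambda'\le1/8$;
- $|a|\Lambda\le1/2$, if $p>2q+r$;
- $a/2-1/s\gtrsim\mu$, if $2q+r<p<m$, or if $p=m$ and $\nu>1$.

## 3 Convergence rates of the gap and the velocity

In this section the instance is normalized and may be infinite-dimensional. Other bounds on the data change only the constants. We start from a variant of the energy in [2].

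**Lemma 3.1.** *If $p\le2q+r$, then $G(z)\lesssim\epsilon$. If $p>2q+r$, then $\|z\|+\|v\|\lesssim1$. If $p>m$, then also $\int_{s_0}^\infty\|v\|^2/\Lambda\,ds\lesssim1$.*

*Proof.* Let $G_\epsilon=G(z)+\frac\epsilon2\|z\|^2$ and $E=\Lambda G_\epsilon+Q(z-z^*,v)$. By (4) and $\epsilon'\le0$,
$$E'\le\Lambda'G_\epsilon-\langle\nabla G(z)+\epsilon z,z-z^*\rangle-\frac b\Lambda\|v\|^2+\gamma\langle v,w-z^*\rangle .$$
The first inner product is at least $G_\epsilon+\frac\epsilon2\|z-z^*\|^2-\frac\epsilon2\|z^*\|^2$. The last term is at most $\frac b{2\Lambda}\|v\|^2+\gamma^2\Lambda E/b$.

Since $\gamma^2\Lambda$ is integrable, $\mathcal E:=E\exp(-\int_{s_0}^s\gamma^2\Lambda/b)\asymp E$. Gronwall's inequality bounds $\mathcal E$ on $[s_0,s_1]$. For $s\ge s_1$ and some $\kappa_0>0$,
$$\mathcal E'+\kappa_0\Big(G_\epsilon+\epsilon\|z-z^*\|^2+\frac{\|v\|^2}\Lambda\Big)\le C\epsilon.\tag{8}$$
The bracket is $\gtrsim\min\{\epsilon,1/\Lambda\}\,\mathcal E$.

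If $p\le2q+r$, then $\epsilon\Lambda$ is positive and nondecreasing, so (8) gives $\mathcal E\lesssim\epsilon\Lambda$. Otherwise $\epsilon\lesssim1/\Lambda$, and (8) gives $\mathcal E\lesssim1$. The last claim follows by integrating (8). ∎

Assume now $p>2q+r$. The main idea is to compare the trajectory with its own past. This is a doubling of the time variable in the spirit of Kruzhkov [12].

Fix $S\ge s_1$ and $h\ge2L$. For $s_1\le\sigma\le s\le S$, write $\Delta u=u(s)-u(\sigma)$ and
$$Q=Q(\Delta z,\Delta v),\qquad D_+=D(z(s),z(\sigma)),\qquad D_-=D(z(\sigma),z(s)).$$
These three quantities are bounded by Lemma 3.1. Functions written without an argument are evaluated at $s$. Put
$$\psi=\frac1h\Big(\frac\sigma s\Big)^3e^{-(s-\sigma)/h},\qquad \mathsf M[X]=\int_{s_1}^s\psi X\,d\sigma,\qquad\lambda=\frac h{h+s},$$
$$V_1=\mathsf M[Q],\qquad V_2=\Lambda\,\mathsf M[D_+],\qquad V_3=\frac b{4\Lambda}\mathsf M[\|\Delta v\|^2],\qquad V=V_1+V_2 .$$

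**Lemma 3.2.** *Let $\mathcal T=-\mathsf M[\Delta\epsilon\,\langle w(\sigma),\Delta w\rangle]$. On $[s_1,S]$, with constants independent of $h$ and $S$,*
$$V'+aV_1+\frac{V_2}\Lambda+V_3\le\mathcal T+C\Big(\mu\lambda V_1^{2/3}+\mu\lambda\|v\|V_1^{1/2}+\lambda^2\frac{\|v\|^2}\Lambda+s^{-4}\Big).\tag{9}$$
*In particular,*
$$V'+aV_1+\frac{V_2}\Lambda+V_3\lesssim\mu\lambda V_1^{1/2}+\lambda^2\Big(\frac{\|v\|^2}\Lambda+\frac1s\Big).\tag{10}$$

*Proof.* Let $d=(s-\sigma)/\sigma$. For $0\le j\le3$ we have $\mathsf M[d^j]\le\min\{1,j!(h/s)^j\}\lesssim\lambda^j$. Since the coefficients are powers of $s$,
$$|\Delta\epsilon|+|\Delta\gamma|\lesssim\mu d,\qquad0\le\frac1{\Lambda(\sigma)}-\frac1\Lambda\le\frac d\Lambda .$$

Subtract (4) at $\sigma$ from (4) at $s$, and take the inner product with $\Delta w$. The operator $J$ drops out, leaving
$$(\partial_s+\partial_\sigma)Q=-b\langle\Delta z',\Delta v\rangle-\langle\Delta(\epsilon z-\gamma v),\Delta w\rangle-\langle\Delta\nabla F(z),\Delta w\rangle .$$
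We estimate the three terms in turn.

First, $\Delta z'=\Delta v/\Lambda(\sigma)-(1/\Lambda(\sigma)-1/\Lambda)v$. Young's inequality gives
$$-b\langle\Delta z',\Delta v\rangle\le\frac b{2\Lambda}\big(d^2\|v\|^2-\|\Delta v\|^2\big).$$

Second,
$$\Delta(\epsilon z-\gamma v)=\epsilon\Delta z-\gamma\Delta v+\Delta\epsilon\,w(\sigma)-(\Delta\epsilon+\Delta\gamma)v(\sigma),$$
and $\|v(\sigma)\|\le\|v\|+C\sqrt Q$. By (6), the second term is at most
$$-aQ+\frac b{4\Lambda}\|\Delta v\|^2-\Delta\epsilon\langle w(\sigma),\Delta w\rangle+C\mu d\big(Q+\|v\|\sqrt Q\big).$$

Third, differentiating each Bregman distance in its first argument gives
$$\langle\Delta\nabla F(z),\Delta w\rangle=(1+\Lambda\partial_s)D_++(1+\Lambda(\sigma)\partial_\sigma)D_- .$$
Since $\partial_s(\psi\Lambda)\le0$, we have $\mathsf M[(1+\Lambda\partial_s)D_+]\ge V_2/\Lambda+V_2'$. Moreover,
$$\partial_\sigma(\psi\Lambda(\sigma))\le\psi\Big(\frac{4\Lambda(\sigma)}\sigma+\frac Lh\Big)\le\psi .$$
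As $D_-=0$ at $\sigma=s$, integration by parts yields $\mathsf M[(1+\Lambda(\sigma)\partial_\sigma)D_-]\ge-C\psi(s,s_1)$.

Finally, $(\partial_s+\partial_\sigma)\psi=3\psi d/s$, so
$$V_1'=\mathsf M[(\partial_s+\partial_\sigma)Q]+\frac3s\mathsf M[dQ]+(\psi Q)|_{\sigma=s_1}.$$
We have $\psi(s,s_1)\lesssim s^{-4}$. Hölder's inequality and $Q\lesssim1$ give $\mathsf M[dQ]\lesssim\lambda V_1^{2/3}$ and $\mathsf M[d\sqrt Q]\lesssim\lambda V_1^{1/2}$. Combining these estimates proves (9).

Inequality (10) follows from $|\mathcal T|\lesssim\mu\lambda V_1^{1/2}$, $V_1+\|v\|\lesssim1$ and $\lambda\gtrsim1/s$. ∎

The next lemma converts a bound on $V$ into a bound on the gap.

**Lemma 3.3.** *Let $h=2L$ and $S\ge2s_1$. Then*
$$\|v(S)\|\lesssim\sqrt{V(S)}+\frac1S,\qquad G(z(S))\lesssim\frac{V(S)+\sqrt{V(S)}}L+\mu(S).$$

*Proof.* Let $P(\sigma)=\exp(-\int_\sigma^S1/\Lambda)$. On $[S/2,S]$ we have $P'\lesssim\psi(S,\cdot)$ and $|P''|\lesssim P'/L$. The value $P(S/2)$ is negligible. Below, integrals run over $[S/2,S]$, and $\approx$ denotes equality up to negligible terms.

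Since $(Pz)'=P'w$, we have $\int P'\approx1$ and $\int P'w\approx z(S)$. Thus $v(S)\approx\int P'\Delta w$, which proves the first bound.

By convexity, $G(z(\sigma))\le\langle\nabla G(z(\sigma)),z(\sigma)-z^*\rangle$. Therefore
$$G(z(S))\le D_++\langle\nabla G(z(\sigma)),z(S)-z^*\rangle .$$
Integrate this against $P'$, and substitute $\nabla G(z)=-J(w-z^*)-(w+bz)'-\epsilon z+\gamma v$. The term with $J$ is negligible, because $\int P'(w-z^*)\approx z(S)-z^*$ and $J$ is skew. Integration by parts gives
$$\int P'\,(w+bz)'\approx\int P''\,\Delta(w+bz)=\mathcal O\big(\sqrt{V_1(S)}/L\big).$$
The remaining terms are $\mathcal O(V_2(S)/L+\mu(S))$. ∎

**Theorem 3.1.** *For every normalized instance, the solution of (2) satisfies $G(z(t))\lesssim t^{-\rho}$. Let $\bar\nu=1$ if $p<m$, and $\bar\nu=\min\{\nu,1\}$ otherwise. If $p>2q+r$, then also*
$$\|\dot z(t)\|\lesssim t^{-1+(1-q)(1-\bar\nu)/2}.$$

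*Proof.* Lemma 3.1 covers $p\le2q+r$, and also bounded time intervals. So let $p>2q+r$ and let $S$ be large. By Lemma 3.3 and (5), it suffices to prove
$$V(S)\lesssim(L/S)^{1+\bar\nu}\quad\text{for }h=2L.\tag{11}$$

For any $h\ge2L$, put $U=V+C_1\lambda^2(\mathcal E+1)$ with $C_1$ large. Combining (8) and (10), and using $a\le1/\Lambda$, $|a|\lesssim\mu$, $\lambda'\le0$ and $\lambda\lesssim\sqrt U$, we obtain
$$U'+aU+V_3\lesssim\mu\lambda\sqrt U,\qquad U(s_1)\lesssim\lambda(s_1)^2.\tag{12}$$
If $p=m$, then (7) and (12) yield
$$\sqrt{U(s)}\lesssim s^{-\nu}\Big(1+\int_0^s\frac{h\,\sigma^{\nu-1}}{h+\sigma}\,d\sigma\Big).\tag{13}$$
We distinguish three cases.

**Case I: $p<m$, or $p=m$ and $\nu>1$.** Since $-\lambda'/\lambda\le1/s$, inequality (12) gives
$$(\sqrt U/\lambda)'\le-(a/2-1/s)\sqrt U/\lambda+C\mu .$$
As $a/2-1/s\gtrsim\mu$, we get $U\lesssim\lambda^2$. This proves (11).

**Case II: $p\ge m$ and $\nu<1$.** We first show that
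$$\int_{S/8}^S\|v\|^2\,ds\lesssim L\,(L/S)^\nu.\tag{14}$$
For $\nu=0$ this follows from Lemma 3.1. For $\nu>0$ we use the intermediate scale $h=\sqrt{LS}$. By (13), $U\lesssim(h/S)^{2\nu}=(L/S)^\nu$ on $[S/8,S]$. Integrating (12) then gives $\int_{S/8}^SV_3\lesssim(L/S)^\nu$.

Let $s\in[S/8,S]$. On $[s-h,s]$ we have $\psi\gtrsim1/h$ and $\Lambda\asymp L$. Consider the identity
$$v(s)\int_\sigma^s\frac{d\tau}{\Lambda(\tau)}=z(s)-z(\sigma)+\int_\sigma^s\frac{v(s)-v(\tau)}{\Lambda(\tau)}\,d\tau .$$
Squaring it and averaging over $\sigma\in[s-h,s-h/2]$ gives $\|v\|^2\lesssim(L/h)^2V_1+LV_3$. Integration over $[S/8,S]$ proves (14).

Now take $h=2L$ and $s\in[S/4,S]$. The times $\sigma<S/8$ contribute negligibly to $V_1$. For the others,
$$Q\lesssim\|v(s)\|^2+\|v(\sigma)\|^2+\frac{s-\sigma}{L^2}\int_\sigma^s\|v\|^2 .$$
By Fubini's theorem and (14), $\int_{S/4}^SV_1\lesssim L(L/S)^\nu$. Next, (10) gives
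$$V'+\frac{V_2}L\le\mathcal R:=C\Big(\frac{V_1}S+\frac{L\|v\|^2}{S^2}+\frac{L^2}{S^3}\Big),\qquad\int_{S/4}^S\mathcal R\lesssim(L/S)^{1+\nu}.$$
Thus $V'+V/L\le V_1/L+\mathcal R$, and $V(S/4)\lesssim L$. By variation of constants, up to a negligible term,
$$\int_{S/2}^SV\le\int_{S/4}^S(V_1+L\mathcal R)\lesssim L(L/S)^\nu .$$
Since $V'\le\mathcal R$, we have $V(S)\le\frac2S\int_{S/2}^SV+\int_{S/2}^S\mathcal R$. This proves (11).

**Case III: $p=m$ and $\nu=1$.** Take $h=2L$. By (13), $\sqrt V\lesssim\lambda\log(e/\lambda)$. Hence $V\lesssim\lambda^{9/5}$ and $\sqrt V\lesssim(h/s)\log(es)$. Applying Lemma 3.3 at every final time gives $\|v(s)\|\lesssim s^{-9\delta/10}$.

We insert these bounds into (9). As $a=2/s-C_0\mu^2\Lambda$, we obtain
$$(s^2V)'\le s^2\mathcal T+C\Big(\Lambda V+s\lambda^{11/5}+h\|v\|\sqrt V+h^2\frac{\|v\|^2}\Lambda+s^{-2}\Big).$$
Each term in the bracket has integral $\mathcal O(h^2)$ over $[s_1,S]$.

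For the term with $\mathcal T$, use $\langle w(\sigma),\Delta w\rangle\le\frac12\Delta\|w\|^2$ and put $u=s-\sigma$:
$$\int_{s_1}^Ss^2\mathcal T\,ds\le\frac B2\int_0^{S-s_1}\frac uhe^{-u/h}\int_{s_1}^{S-u}\Big(\frac\sigma{\sigma+u}\Big)^2\big(\|w(\sigma+u)\|^2-\|w(\sigma)\|^2\big)\,d\sigma\,du .$$
The inner weight increases in $\sigma$ and is at most $1$. So the inner integral is at most $u\sup\|w\|^2$, and the whole expression is at most $Ch^2$. Since $V(s_1)=0$, we conclude that $S^2V(S)\lesssim h^2$. This is (11). ∎

*Remark 3.1.* In these estimates, Lipschitz continuity served only to bound $D$ on bounded sets. Hence the rates also hold for every global solution in the setting of [2], namely $C^1$ convex functions in finite dimension. The constants then depend on the instance.

## 4 Lower bounds for the primal-dual gap

We first settle the uncoupled case. Let $W_0$ be defined like $W$, with the restriction $K=0$.

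**Proposition 4.1.** *For large $T$, $W_0(T)\asymp\mu(S)\asymp T^{-\min\{p,m\}}$.*

*Proof.* If $K=0$, the function $H=G_\epsilon+\frac12t^{-r}\|\dot z\|^2=G_\epsilon+\|v\|^2/(2\Lambda)$ satisfies $H'\le-B\|z'\|^2$. For $p>2q+r$, integrating (8) over $[S/2,S]$ gives $SH(S)\lesssim1+S\epsilon(S)$. Together with Lemma 3.1, this proves the upper bound.

Conversely, take $f(x)=\frac\kappa2(x-1)^2$ with $\kappa=\mu(S)/8$, $g=0$ and zero initial data. Then $H(s_0)=\kappa/2$, so $\epsilon(S)x(S)^2\le\kappa$ and $x(S)^2\le S\int_{s_0}^S|x'|^2\le\kappa S$. Hence $x(S)^2\le2\kappa/\mu(S)=1/4$, and $G(z(S))\ge\mu(S)/64$. ∎

This matches Theorem 3.1 unless $p\ge m$ and $\nu<1$. **We assume $p\ge m$ and $\nu<1$ through Theorem 4.1.**

The example consists of many slow rotations that come into phase only shortly before time $S$. They then activate a penalty term. The penalty pushes one further coordinate, along which the gap grows linearly. We need three lemmas.

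**Lemma 4.1.** *Let $z,\hat z$ be $C^2$ curves on $[\sigma,s]\subset[s_0,\infty)$, and let $\hat v=\Lambda\hat z'$ and $\hat w=\hat z+\hat v$. Suppose that $\nabla F(\hat z)$ and $\nabla F(\hat w)$ both equal a constant vector $e$. Then $N:=\big(\Lambda D(z,\hat z)+Q(z-\hat z,v-\hat v)\big)^{1/2}$ satisfies*
$$N(s)\lesssim(\sigma/s)^\nu N(\sigma)+\int_\sigma^s(\tau/s)^\nu\,\|\mathcal A[z]-\mathcal A[\hat z]\|\,d\tau .$$

*Proof.* Both $\hat z$ and $\hat w$ minimize $F-\langle e,\cdot\rangle$. So $D=D(z,\hat z)$ satisfies $D'=\langle\nabla F(z)-e,z'\rangle$ and $D\le\langle\nabla F(z)-e,z-\hat w\rangle$. With (6) this gives
$$(N^2)'\le(\Lambda'-1)D-aQ+\sqrt2\,N\|\mathcal A[z]-\mathcal A[\hat z]\| .$$
The first two terms sum to at most $-aN^2$ after time $s_1$, and to at most $CN^2$ before it. Now apply (7). ∎

To describe the rotations, define
$$Z(u)=iu\int_0^1e^{-iu(1-\tau)}\tau^\nu d\tau .$$
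This smooth function solves $Z'+i(Z-1)+\nu Z/u=0$, with $Z(0)=0$ and $Z'(0)=i/(1+\nu)$. For $\nu=0$ we have $1-Z(u)=e^{-iu}$. For $\nu>0$, integration by parts gives $1-Z(u)=\nu u^{-\nu}e^{-iu}\int_0^ue^{i\tau}\tau^{\nu-1}d\tau$. In both cases, as $u\to\infty$,
$$1-Z(u)=u^{-\nu}e^{-iu}(c_\nu+o(1)),\qquad c_\nu=\Gamma(1+\nu)e^{i\pi\nu/2}\ne0.\tag{15}$$
The differential equation then shows that $|1-Z|+|Z'|+|Z''|\lesssim(1+u)^{-\nu}$.

**Lemma 4.2.** *Let $0<\omega\le1$ and $\mathcal L=-B\omega(x-x^*)(y-y^*)$ on $\mathbb R\times\mathbb R$. Identify $z$ with $x+iy$. For $S\ge s_1$ and $s_0\le s\le S$, the solution with zero initial data satisfies*
$$|z(s)-z^*Z(\omega s)|\lesssim|z^*|(1+\omega s)^{-\nu}\big(\omega L+\omega^2LS+\iota(\omega)\big).$$
*Here $\iota=0$ if $p=m$. If $p>m$, then $\iota(\omega)=\int_{s_0}^\infty\epsilon\min\{1,\omega s\}\,ds$, which tends to $0$ with $\omega$.*

*Proof.* Here $F$ is affine and $\nabla F+Jw=iB\omega(w-z^*)$. For $\hat z=z^*Z(\omega s)$,
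$$\mathcal A[\hat z]=(\Lambda\hat z')'+(iB\omega-\gamma)\Lambda\hat z'+(\epsilon-B\nu/s)\hat z .$$
The first two terms are $\lesssim|z^*|(1+\omega s)^{-\nu}(\omega\Lambda/s+\omega^2\Lambda)$. The last term accounts for $\iota$. Also $N(s_0)\lesssim\omega|z^*|$. Apply Lemma 4.1, using $(\tau/s)^\nu(1+\omega\tau)^{-\nu}\le(1+\omega s)^{-\nu}$ for $\tau\le s$, and $\int_{s_0}^S\Lambda/s\,ds\lesssim L$. ∎

For $0<\kappa\le1$ and $0<k\le(LS)^{-1/2}$, put
$$\varphi(\xi)=-\kappa k\xi+\tfrac14(2\kappa k-\xi)_+^2 .$$
Then $\varphi'\le-\kappa k$, with equality on $[2\kappa k,\infty)$. The Lagrangian $\varphi(\xi)+k\xi\eta$ has the saddle point $(0,2\kappa)$. We compare its trajectory with a different point.

**Lemma 4.3.** *For this Lagrangian, let $z=(\xi,\eta)$ be the solution with zero initial data. Form $N$ with the constant curve $\hat z=(2\kappa k,\kappa)$. For large $S$,*
$$N(s)\lesssim\kappa(1+ks)^{-\nu},\qquad s_0\le s\le S .$$

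*Proof.* We have $N(s_0)\lesssim\kappa$ and
$$\|\mathcal A[\hat z]\|=\|(0,-2\kappa k^2)+\epsilon\hat z\|\lesssim\kappa(k^2+\epsilon).\tag{16}$$
Since $k^2S\le1/L$ and $\int_{s_0}^s(\tau/s)^\nu\epsilon\,d\tau\lesssim1$, Lemma 4.1 gives $N\lesssim\kappa$. This suffices if $\nu=0$ or $s\le1/k$.

Otherwise, use the curve $\tilde z=(\kappa\epsilon/k,\kappa)$ on $[1/k,S]$. The first coordinate of $\tilde w$ is $\kappa\epsilon(1-\Lambda/s)/k$. It exceeds $2\kappa k$ for large $S$, because $\epsilon=B\nu/s$ and $k^2S\to0$. So Lemma 4.1 applies to $\tilde z$.

In the first coordinate of $\mathcal A[\tilde z]$, the terms $\varphi'$ and $k\kappa$ cancel, and the rest is $\mathcal O(\kappa/(ks^2))$. The second coordinate equals $\kappa\epsilon\Lambda/s$, which obeys the same bound since $kL\le1$. The quantity $\tilde N$ formed with $\tilde z$ has the same Bregman term as $N$, so $|N-\tilde N|\lesssim\kappa/(ks)$. As $\nu<1$,
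$$\tilde N(s)\lesssim\kappa(ks)^{-\nu}+\int_{1/k}^s\Big(\frac\tau s\Big)^\nu\frac{\kappa\,d\tau}{k\tau^2}\lesssim\kappa(ks)^{-\nu}.\qquad∎$$

**Theorem 4.1.** *Let $p\ge m$ and $\nu<1$. For every large $T$ there is a normalized instance of dimension $\asymp T^{(1-q)/2}$ such that*
$$G(z(T))\gtrsim T^{-m+(1-q)(1-\nu)/2}.$$
*In it $f$ is piecewise quadratic, $g$ is linear, $K$ is diagonal, and the initial data are zero.*

*Proof.* We shall fix $\theta_1,\theta_2,\theta_3\in(0,1]$ in this order. The constants $C,C_2,C_3$ below do not depend on them, and $o(\cdot)$ refers to $S\to\infty$. Put
$$n=\lfloor\theta_1\sqrt{S/L}\rfloor,\qquad R=n^{-\nu},\qquad k=\frac{\theta_2n}S,\qquad\kappa=\theta_2\theta_3,$$
$$S'=S\Big(1-\frac{80}n\Big),\qquad S''=S\Big(1-\frac1{8n}\Big).$$
Note that $n\to\infty$ and $k\le1/n=o(R)$.

**Step 1: rotations that align at time $S$.** For $n<j\le2n$, take the block of Lemma 4.2 with
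$$\omega_j=j/S,\qquad z_j^*=-c_\nu^{-1}n^{-1/2}(j/n)^\nu e^{ij}.$$
Then $\sum_j|z_j^*|^2\le C$. Along the solutions of these blocks, let
$$X(s)=n^{-1/2}\sum_{j=n+1}^{2n}(x_j(s)-x_j^*).$$
Lemma 4.2 gives $|X|\le C_2$ on $[s_0,S]$. On $[S/2,S]$, with $\vartheta=1-s/S$, Lemma 4.2 and (15) give
$$\Big|\frac{X(s)}R-\Big(\frac Ss\Big)^\nu\frac1n\sum_{j=n+1}^{2n}\cos j\vartheta\Big|\le C\theta_1^2+o(1).$$
Fix $\theta_1$ so that the right side is eventually at most $1/100$. The sum of cosines has modulus at most $\pi/\vartheta$. If $\vartheta\le1/(8n)$, each cosine is at least $\cos\frac14>0.96$. Hence
$$X\le0.1R\ \text{ on }[S/2,S'],\qquad X\ge0.95R\ \text{ on }[S'',S].\tag{17}$$

**Step 2: a slower rotation for the early times.** Before $S/2$, $X$ need not be $\mathcal O(R)$, so we add a compensating block. Since $Z(0)=0$ and $-iZ'(0)>1/2$, there is $u_0>0$ with
$$\operatorname{Re}\frac{-iZ'(u)}{1-Z(u_0)}\ge\frac14\qquad(0\le u\le u_0).$$
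Take the block of Lemma 4.2 with
$$\omega_0=\frac{u_0}S,\qquad z_0^*=-\frac{8i(C_2+2)}{u_0(1-Z(u_0))}.$$
The function $\chi(\tau)=\operatorname{Re}[z_0^*(Z(u_0\tau)-1)]$ satisfies $\chi(1)=0$ and $\chi'\ge2(C_2+2)$ on $[0,1]$.

By Lemma 4.2, $Y(s):=x_0(s)-x_0^*=\chi(s/S)+o(R)$. Here we used $L/S\le n^{-2}$, and the fact that $R=1$ whenever $\iota\ne0$. Therefore
$$Y\le-C_2-1\ \text{ on }[s_0,S/2],\qquad Y\le o(R)\ \text{ on }[S/2,S],\qquad|Y|=o(R)\ \text{ on }[S',S].\tag{18}$$

**Step 3: the instance.** Let $\mathcal I=\{0,n+1,\dots,2n\}$, $x=((x_j)_{j\in\mathcal I},\xi)$ and $y=((y_j)_{j\in\mathcal I},\eta)$. Define
$$\Theta(x)=(x_0-x_0^*)+n^{-1/2}\sum_{j=n+1}^{2n}(x_j-x_j^*)-\xi-\frac R2,$$
$$\mathcal L(x,y)=\frac1{12}\Theta(x)_+^2+\varphi(\xi)+k\xi\eta-B\sum_{j\in\mathcal I}\omega_j(x_j-x_j^*)(y_j-y_j^*).$$
This has the form (1), and $\|K\|\le1$ for large $S$. Since $\|\nabla\Theta\|^2=3$, the gradient of $f$ is $1$-Lipschitz.

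The saddle points of the blocks together form a saddle point $z^*$ of $\mathcal L$, because $\Theta=-R/2$ there. Its norm is bounded by some $C\ge1$. Replacing $\mathcal L$ by $C^{-2}\mathcal L(C\,\cdot)$ normalizes the instance and divides the gap by $C^2$. So it suffices to study $\mathcal L$.

Call the solution without the penalty $\frac1{12}\Theta_+^2$ the *free motion*. Along it, Lemma 4.3 gives
$$|\xi|\le C\theta_3\ \text{ on }[s_0,S],\qquad|\xi|+N\le C\theta_3R\ \text{ on }[S/2,S].\tag{19}$$
For small $\theta_3$, (17)–(19) show that $\Theta<0$ along the free motion on $[s_0,S']$. By uniqueness, the true solution equals the free motion up to time $S'$.

**Step 4: the penalty delivers an impulse of order at least $R$.** Put $\Phi=\frac16\int_{S'}^S\Theta(x(s))_+\,ds$. We regard the penalty as an external force and apply Lemma 4.1 on $[S',S]$ twice.

For the rotation blocks taken together, $F$ is affine and we compare with the free motion. They stay within $C\Phi$ of it.

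For the block $(\xi,\eta)$ we compare with $(2\kappa k,\kappa)$. The residual (16) has integral at most $C\kappa/n\le C\theta_3R$. With (19), this yields
$$|\xi|+N\le C(\Phi+\theta_3R)\quad\text{on }[S',S].\tag{20}$$

By (17) and (18), it follows that
$$\Theta\ge0.4R-C_3(\Phi+\theta_3R)\quad\text{on }[S'',S].$$
Require $C_3\theta_3\le0.1$. If $C_3\Phi\le0.1R$, then $\Theta\ge R/5$ on $[S'',S]$, and so $\Phi\ge RS/(240n)$. This is a contradiction for large $S$, because $S/n\to\infty$. Hence
$$\Phi\ge R/(10C_3).\tag{21}$$

**Step 5: the gap at time $S$.** Write $v_\xi=\Lambda\xi'$ and $w_\eta=\eta+\Lambda\eta'$. The $\xi$-component of (4) and the bound $\varphi'\le-\kappa k$ give
$$(B\xi+v_\xi)'\ge\tfrac16\Theta_+-k(w_\eta-\kappa)-\epsilon\xi+\gamma v_\xi .$$
Integrate over $[S',S]$, using (19), (20) and $k(S-S')=80\theta_2$:
$$(B\xi+v_\xi)(S)\ge\Phi-C\theta_3R-C\Big(\theta_2+\frac1n\Big)(\Phi+\theta_3R).$$
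By (21), we can fix $\theta_2$ and then $\theta_3$ so that the right side is at least $\Phi/2$ for large $S$.

Lemma 3.3 and (11), applied to the normalized instance, give $|v_\xi(S)|\lesssim(L/S)^{(1+\nu)/2}=o(R)$. Thus $\xi(S)\gtrsim R$. The Bregman distance of the penalty is nonnegative, so at time $S$,
$$G\ge\varphi(\xi)-\varphi(0)-\varphi'(0)\xi\ge\kappa k\xi-\kappa^2k^2\gtrsim kR\asymp\frac1S\Big(\frac SL\Big)^{(1-\nu)/2}.$$
By (5), this is the claimed bound. ∎

Theorem 3.1, Proposition 4.1 and Theorem 4.1 together give the exact rate.

**Theorem 4.2.** *Let $\alpha>1$, $0<q<1$, $r\ge0$, $p>0$ and $c\ge0$, and let $\rho$ be given by (3). Then $W(T)\asymp T^{-\rho}$ for large $T$.*

Comparing exponents settles the question of acceleration.

**Corollary 4.1.** *Fix $\alpha,q,r$ and let $c>0$.*

1. *$W$ has smaller order than for $c=0$ if and only if $m-\frac{1-q}2<p\le m$.*
2. *Always $W(T)\gtrsim T^{-m}$. This order is attained if and only if $p=m$ and $c\ge\alpha m$.*
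3. *For $K=0$, no choice of $(c,p)$ gives a smaller worst-case order than $c=0$.*

The exponent is also optimal for individual trajectories in Hilbert space.

**Corollary 4.2.** *Let $\varpi$ be a positive function with $\varpi(t)\to0$. There is a normalized instance on $\ell^2\times\ell^2$ such that*
$$\limsup_{t\to\infty}\frac{t^\rho\,G(z(t))}{\varpi(t)}=\infty .$$

*Proof.* Choose large times $T_j\to\infty$ with $\varpi(T_j)\le8^{-j}$, $j\ge1$. Let $\mathcal L_j$ be the instance for $T_j$ from Proposition 4.1 or Theorem 4.1, with constants adjusted so that $f_j(0)=g_j(0)=0$. Take the direct sum of the Lagrangians $4^{-j}\mathcal L_j(2^j\,\cdot)$.

The $j$-th block has a saddle point of norm at most $2^{-j}$, and its $\nabla F(0)$ has norm at most $2^{1-j}$. So the sum is a well-defined normalized instance. With zero initial data the blocks evolve independently, and their gaps add. Hence $G(z(T_j))\gtrsim4^{-j}T_j^{-\rho}$. ∎

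*Remark 4.1.* The experiments in [2, Example 5.2] use $p=2$ and $m\in\{1.3,1.6,1.9\}$. For these values the worst-case gap has the same order with and without regularization. Choosing $p=m$ and $c\ge\alpha m$ would gain a factor $t^{(1-q)/2}$ in the worst case.

## 5 Conclusion

For power time scaling, we determined the exact order of the dimension-free worst-case gap of system (2). Tikhonov regularization does accelerate the system, but only for $m-\frac{1-q}2<p\le m$ and only in the presence of coupling. At $p=m$ the exponent grows linearly with $c$ until $c=\alpha m$.

Two questions are not settled here. The first concerns the general time scaling functions allowed in [2]. The second is whether a fixed finite-dimensional instance can be as slow as the examples of Theorem 4.1, whose dimension grows with $T$.
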